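# Minimax rates for multi-response errors-in-variables regression under arbitrary entrywise measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lower bounds for errors-in-variables regression have been derived one error model at a time, mostly for additive Gaussian noise or missing entries. We study low-rank multi-response regression in which independent standard Gaussian covariates are recorded, entry by entry, through an arbitrary known random mechanism. We assume that the coefficient matrix has operator norm at most one, that the response noise is Gaussian with known variance bounded away from zero, and that the rank $r$, the number of covariates $d_1$ and the sample size $n$ satisfy $r(2+\log n)\le d_1$. We determine the minimax squared Frobenius risk up to constants that do not depend on the mechanism. The rate is obtained by inverting one power series attached to the mechanism, together with its odd part. Additive Gaussian error turns out to be least favourable among unbiased errors of a given variance. Large Gaussian multiplicative errors behave differently: the risk has three regimes, one free of the error variance and one free of the rank, and it can be smaller than the additive risk by a factor of order $r$.

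**Keywords:** low-rank matrices; errors-in-variables models; multiplicative errors; minimax rates; Hermite polynomials

## 1. Introduction

Multi-response regression describes $d_2$ outcomes by $d_1$ common covariates through the model

$$Y=X\Theta^*+\epsilon, \tag{1}$$

where $X\in\mathbb R^{n\times d_1}$ and $Y,\epsilon\in\mathbb R^{n\times d_2}$. When $\Theta^*$ has rank $r$ and $X$ is observed, a squared Frobenius error of order $r\max\{d_1,d_2\}/n$ is attainable [1]. Often only a corrupted version $Z$ of $X$ is available, and one would like to know what the corruption costs.

Estimators based on corrected second moments cover additive noise, multiplicative noise and missing data [2,3], and they have been extended to several responses [4,5]. Lower bounds are more specialized. For one response they concern additive errors or missing covariates; see [6–8] and the recent papers [9,10]. For model (1), Li and Wu [11] considered additive Gaussian errors and matrices with $r$ orthonormal columns. They stated a lower bound of the clean order, concluded that the errors require no additional samples, and asked about other mechanisms, including multiplicative ones. Their calculation relies on the joint normality of $(Z,Y)$, which such mechanisms destroy.

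In this paper we find the minimax rate for every known mechanism that acts independently on the entries of a standard Gaussian design. Let $z$ be the recorded value of $x\sim N(0,1)$, let $h_k$ be the orthonormal Hermite polynomials, and put

$$\Phi(s)=\sum_{k\ge1}\mathbb E\big[\mathbb E(h_k(x)\mid z)^2\big]\,s^k .$$

Suppose that the response noise is Gaussian with unit variance and that $r(2+\log n)\le d_1$. We prove that the minimax risk over the parameter set of [11] is, up to universal constants,

$$\min\Big\{r,\ d_1\Phi^{-1}\Big(\frac rn\Big)+d_1\Phi_{\rm odd}^{-1}\Big(\frac1n\Big)\Big\}, \tag{2}$$

where $\Phi_{\rm odd}$ is the odd part of $\Phi$. The first inverse is the cost of finding each row of $\Theta^*$ up to sign, and the second is the cost of the signs. One further explicit term gives the rate over all matrices of rank at most $r$ and operator norm at most one. To our knowledge, matching bounds for a general mechanism were not available even for one response.

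Formula (2) separates errors that second moments cannot distinguish. Let $w\sim N(0,1)$ and $\kappa=1+\nu^2$. For $z=x+\nu w$ and for $z=x(1+\nu w)$ it gives, respectively,

$$\min\Big\{r,\frac{\kappa rd_1}{n}\Big\}\qquad\text{and}\qquad \min\Big\{r,\ \frac{\kappa rd_1}{n},\ d_1\sqrt{\frac rn}+\frac{\kappa d_1}{n}\Big\}.$$

These rates agree in order when $r=1$, so the difference is an effect of having several responses.

Our estimator regresses each recorded covariate on the responses, in the spirit of inverse regression [12], and this produces one single-index problem per row. The coefficients of $\Phi$, and the Hermite statistics behind them, were used for single-index models by Damian et al. [13], who recover a unit index vector for a fixed link; see also [14]. Here the index has unknown length and the mechanism may vary with $n$, so the entire series matters. The rate $\sqrt{r/n}$ is familiar from symmetric Gaussian mixtures [15], and a related interpolation with the parametric rate appears in [16]. We also use medians of means over a net [18] and a choice of scale in the manner of Lepskii [19].

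The lower bound must show that nothing is lost by treating the rows separately, although they are dependent given $Y$. For this we use a van Trees argument on the orthogonal group, a device applied to principal subspaces by Wahl [17]. The point is that the Gaussian terms in the score cancel when two rows are rotated into each other.

Section 2 describes the model and collects standard tools. Section 3 proves the lower and upper bounds and evaluates them for particular mechanisms. Section 4 concludes.

We close with notation. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The $i$-th row of $A$, viewed as a column vector, is $A_{i\cdot}$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

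## 2. Problem setup

In model (1), let the entries of $X$ be $N(0,1)$ and those of $\epsilon$ be $N(0,\sigma^2)$, all independent. A *mechanism* is a Markov kernel $K$ from $\mathbb R$ to a standard Borel space. Given $(X,\epsilon)$, the entries $Z_{ij}\sim K(\cdot\mid X_{ij})$ are drawn independently. We observe $(Z,Y)$, and $K,\sigma,r$ are known. This covers additive and multiplicative noise of any law, rounding, censoring, and missingness that depends on the missing value. The mechanism may depend on all the other parameters of the problem except $\Theta^*$.

We consider the parameter set of [11] and the larger bounded low-rank set,

$$\mathbb V=\{\Theta\in\mathbb R^{d_1\times d_2}:\Theta^\top\Theta=\operatorname{diag}(I_r,0)\},\qquad \mathbb B=\{\Theta:\operatorname{rank}\Theta\le r,\ \|\Theta\|_{\rm op}\le1\}.$$

For either set $\mathbb S$, the minimax risk is

$$\mathcal M(\mathbb S)=\inf_{\hat\Theta}\sup_{\Theta^*\in\mathbb S}\mathbb E\|\hat\Theta-\Theta^*\|_F^2 .$$

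The loss is convex, so allowing randomized estimators does not change it. With $\ell=2+\log n$, our dimension assumption is

$$1\le r\le d_2,\qquad r\ell\le d_1. \tag{A}$$

Let $(x,z)$ have the law of $(X_{11},Z_{11})$. Define

$$\zeta_k(z)=\mathbb E[h_k(x)\mid z],\qquad \lambda_k^2=\mathbb E\zeta_k(z)^2\le1,\qquad \Phi(s)=\sum_{k\ge1}\lambda_k^2s^k,$$

and let $\Phi_{\rm odd},\Phi_{\rm even}$ be the odd and even parts of $\Phi$. Three scales will appear:

$$s_1=\sup\{s\in[0,1]:\Phi(s)\le r/n\},\qquad s_2=\sup\{s\in[0,1]:\Phi_{\rm odd}(s)\le1/n\},\qquad s_3=\frac{d_2}{n\lambda_1^2}\wedge\sqrt{\frac{d_2}{n}},$$

where $1/0=\infty$. The first two are the inverses in (2). With $\bar\sigma=\sigma\vee1$, set

$$\mathcal R(\mathbb V)=r\wedge\bar\sigma^2d_1(s_1+s_2),\qquad \mathcal R(\mathbb B)=r\wedge\bar\sigma^2\big[d_1(s_1+s_2)+rs_3\big].$$

The series $F=\Phi$ and $F=\Phi_{\rm odd}$ have nonnegative coefficients and no constant term. Hence, for $s,s'\in[0,1)$,

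$$F(s)/s\ \text{ is nondecreasing},\qquad F(|s-s'|)\le|F(s)-F(s')|. \tag{3}$$

The bound $\lambda_k^2\le1$ gives the first of the following inequalities, and the second follows from it:

$$\Phi(s)\le\lambda_1^2s+4s^2\quad(0\le s\le\tfrac34),\qquad s_1\ge\frac13\min\Big\{1,\frac r{n\lambda_1^2},\sqrt{\frac rn}\Big\}. \tag{4}$$

We use three standard facts. The first is Mehler's formula [20]: for $|b|<1$,

$$M_b(x,g):=\sum_{k\ge0}b^kh_k(x)h_k(g)=\frac1{\sqrt{1-b^2}}\exp\Big(\frac{2bxg-b^2x^2-b^2g^2}{2(1-b^2)}\Big). \tag{5}$$

This is the density of a standard Gaussian pair with correlation $b$ relative to an independent pair. The second is Gaussian hypercontractivity [20]: for $g\sim N(0,1)$,

$$\Big(\mathbb E\Big|\sum_ka_kh_k(g)\Big|^4\Big)^{1/2}\le\sum_k3^ka_k^2. \tag{6}$$

The third follows from [21, Theorem 6.5]. If $v_1,\dots,v_N\in\mathbb R^p$ are i.i.d., centred, and satisfy $\mathbb E\exp(a^\top v_1)\le\exp(\tau^2\|a\|^2/2)$ for all $a$, then

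$$\mathbb E\Big\|\frac1N\sum_iv_iv_i^\top-\mathbb Ev_1v_1^\top\Big\|_{\rm op}\le C\tau^2\Big(\sqrt{\frac pN}+\frac pN\Big). \tag{7}$$

## 3. Main results

We show that $\mathcal M(\mathbb S)\asymp\mathcal R(\mathbb S)$ under (A) when $\sigma\ge1$. The lower bound rests on two lemmas. The first bounds the information in one recorded covariate, and the second passes from one covariate to a block.

Let $P_b$ be the law of $(z,g)$ when $(x,g)$ is a standard Gaussian pair with correlation $b$ and $z$ is drawn from $x$ by $K$. By (5), its density relative to the product law $P_0$ is

$$L_b(z,g)=\mathbb E[M_b(x,g)\mid z]=\sum_{k\ge0}b^k\zeta_k(z)h_k(g),$$

where $g$ is held fixed in the conditional expectation. This density is positive and smooth in $g$. For $b=\sqrt s$, put $J(s)=\mathbb E_{P_b}(\partial_g\log L_b)^2$.

**Lemma 1.** *For every mechanism and $0<s=b^2\le1/8$,*

$$J(s)\le C\Phi(6s),\qquad H^2(P_b,P_{-b})\le C\Phi_{\rm odd}(3s)+C\exp\big(-1/(4s)\big).$$

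**Proof.** Let $\mu(z)=\mathbb E[x^2\mid z]=1+\sqrt2\zeta_2(z)$. Write $\mathbb E_g$ for integration over $g\sim N(0,1)$ with $z$ fixed.

Suppose first that $s\mu(z)\le1$. Jensen's inequality and (5) give

$$-\log L_b(z,g)\le s\mu+sg^2+2\sqrt{s\mu}\,|g|\le1+g^2/8+2|g|,$$

so $\mathbb E_gL_b^{-2}\le C$. By the Cauchy–Schwarz inequality and (6), every $f=\sum a_kh_k$ satisfies $\mathbb E_g[f^2/L_b]\le C\sum3^ka_k^2$. Apply this to $f=\partial_gL_b$, using $h_k'=\sqrt k\,h_{k-1}$, and to $f=L_b-L_{-b}$. We obtain

$$\mathbb E_g\frac{(\partial_gL_b)^2}{L_b}\le C\sum_{k\ge1}(6s)^k\zeta_k^2,\qquad \mathbb E_g\big(\sqrt{L_b}-\sqrt{L_{-b}}\big)^2\le C\sum_{k\ \rm odd}(3s)^k\zeta_k^2 .$$

Now suppose that $s\mu(z)>1$. Then $\mu\le2(\mu-1)=2\sqrt2\zeta_2$. The Cauchy–Schwarz inequality and a Gaussian integral give

$$\mathbb E_g\frac{(\partial_gL_b)^2}{L_b}\le\mathbb E\Big[\mathbb E_g\frac{(\partial_gM_b)^2}{M_b}\,\Big|\,z\Big]=s\mu+\frac{s^2}{1-s}\le2(s\mu)^2\le16s^2\zeta_2^2 .$$

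The contribution of these $z$ to the squared Hellinger distance is at most

$$2\,\mathbb P(\mu>1/s)\le2\exp(-1/(4s))\,\mathbb E\exp(x^2/4).$$

Integrating over $z$ proves both claims. □

**Lemma 2.** *Let $p\ge r\vee2$ and $t>0$, and suppose that $s=t^2/(t^2+\sigma^2)\le1/8$. Let $q_1,\dots,q_p$ be the rows of a Haar distributed orthogonal matrix $Q$. Given $Q$, we observe $n$ independent copies of $(z_1,\dots,z_r,y)$, where*

$$y=t\sum_{j\le r}x_jq_j+\sigma\xi,$$

*the $(x_j,z_j)$ are independent copies of $(x,z)$, and $\xi\sim N(0,I_p)$ is independent of them. Then every estimator of $q_j$, $j\le r$, satisfies*

$$\mathbb E\|\hat q_j-q_j\|^2\ge1-\frac n{p-1}\big(4J(s)+3s^2\,\mathbf 1\{p>r\}\big).$$

**Proof.** Put $b=\sqrt s$ and $g_k=q_k^\top y/\sqrt{t^2+\sigma^2}$. Given $Q$, the pairs $(z_k,g_k)$, $k\le r$, have law $P_b$, and the variables $g_k$, $k>r$, have law $N(0,1-s)$. All of these are independent. The likelihood of one observation is therefore proportional to

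$$\prod_{k\le r}L_b(z_k,g_k)\exp\Big(-\frac{g_k^2}2\Big)\prod_{k>r}\exp\Big(-\frac{g_k^2}{2(1-s)}\Big).$$

Fix $j\le r$. For $k\ne j$, let $D_k$ denote differentiation at $\phi=0$ along the rotation

$$(q_j,q_k)\mapsto(q_j\cos\phi+q_k\sin\phi,\ q_k\cos\phi-q_j\sin\phi).$$

Then $D_kg_j=g_k$ and $D_kg_k=-g_j$. With $\eta_k=\partial_g\log L_b(z_k,g_k)$, the score of one observation is

$$g_k\eta_j-g_j\eta_k\quad(k\le r),\qquad g_k\Big(\eta_j+\frac s{1-s}g_j\Big)\quad(k>r).$$

In the first case the Gaussian terms have cancelled. By independence these scores are centred, with variances at most $4J(s)$ and $2J(s)+3s^2$. So the score $S_k$ of the whole sample satisfies

$$\mathbb ES_k^2\le I:=n\big(4J(s)+3s^2\mathbf 1\{p>r\}\big).$$

Let $\bar q$ be the posterior mean of $q_j$, and let $f_Q$ be the density of the sample. For fixed data, invariance of Haar measure gives $\int D_k(\bar q^\top q_k\,f_Q)\,dQ=0$. Since $D_kq_k=-q_j$, integration over the data yields

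$$\mathbb E\|\bar q\|^2=\mathbb E[\bar q^\top q_j]=\mathbb E[\bar q^\top q_k\,S_k].$$

Sum over $k\ne j$ and use $\sum_k(\bar q^\top q_k)^2=\|\bar q\|^2$. The Cauchy–Schwarz inequality gives

$$(p-1)\,\mathbb E\|\bar q\|^2\le\big(\mathbb E\|\bar q\|^2\big)^{1/2}\big((p-1)I\big)^{1/2}.$$

Hence the Bayes risk $1-\mathbb E\|\bar q\|^2$ is at least $1-I/(p-1)$. □

**Theorem 1.** *Assume (A). For every mechanism, every $\sigma>0$ and $\mathbb S\in\{\mathbb V,\mathbb B\}$,*

$$\mathcal M(\mathbb S)\ge c\,(1\wedge\sigma^2)\,\mathcal R(\mathbb S).$$

**Proof.** Since $\mathbb V\subset\mathbb B$, it suffices to obtain each of the terms in $s_1,s_2$ on $\mathbb V$ and the term in $s_3$ on $\mathbb B$, each truncated at $r$. Let $c_0\le1/8$ be a sufficiently small universal constant. For $i\in\{1,2\}$, set

$$s=c_0\Big(s_i\wedge\frac r{\bar\sigma^2d_1}\Big),\qquad t^2=\frac{\sigma^2s}{1-s},\qquad B=\lfloor d_1/r\rfloor-1 .$$

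By (A) we have $d_1\ge2r$, so $Br\ge d_1/3$. Also $Bt^2\le1$, and

$$Brt^2\ge\frac{c_0}3(1\wedge\sigma^2)\,(r\wedge\bar\sigma^2d_1s_i). \tag{8}$$

Given orthogonal $r\times r$ matrices $Q_1,\dots,Q_B$, form the first $r$ columns of $\Theta^*$ by stacking

$$tQ_1,\ \dots,\ tQ_B,\ \sqrt{1-Bt^2}\,I_r$$

above zero rows. Let the other columns be zero. Then $\Theta^*\in\mathbb V$.

*The term in $s_1$, for $r\ge2$.* Draw the $Q_l$ independently from Haar measure. To bound the Bayes risk of block $l$, reveal the other blocks of $\Theta^*$ and all columns of $X$ outside block $l$. Subtracting their contribution from $Y$ leaves the experiment of Lemma 2 with $p=r$, together with variables independent of that experiment. By Lemma 1 and (3),

$$4nJ(s)\le Cc_0\,n\Phi(s_1)\le Cc_0r\le(r-1)/2 .$$

Each of the $Br$ random rows thus has Bayes risk at least $t^2/2$, and (8) applies.

*The term in $s_2$.* Let the $Q_l$ be diagonal with independent uniform signs. For one row, reveal all other signs and all other columns of $X$. What remains is to distinguish $P_b^{\otimes n}$ from $P_{-b}^{\otimes n}$, where $b=\sqrt s$. Assumption (A) gives $s\le c_0/\ell$, so Lemma 1 yields

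$$nH^2(P_b,P_{-b})\le Cc_0+Cn\exp\big(-\ell/(4c_0)\big)\le Cc_0+C\exp\big(-1/(2c_0)\big)\le1/4 .$$

The total variation distance between the product laws is then at most $1/2$. Any guess of the sign fails with probability at least $1/4$, so the row has Bayes risk at least $t^2/4$. Again (8) applies. When $r=1$ we have $s_1\le s_2$, so this also gives the term in $s_1$.

*The term in $s_3$.* If $d_2=1$, then $r=1$ and $s_3\le3s_1$ by (4). Otherwise take $s=c_0(s_3\wedge\bar\sigma^{-2})$ and $t^2=\sigma^2s/(1-s)\le1$. Let the first $r$ rows of $\Theta^*$ be $tq_1,\dots,tq_r$, as in Lemma 2 with $p=d_2$, and let the other rows vanish. Then $\Theta^*\in\mathbb B$. By Lemma 1 and (4),

$$n\big(4J(s)+3s^2\big)\le Cn(\lambda_1^2s+s^2)\le Cc_0d_2\le(d_2-1)/2 .$$

The Bayes risk is at least $rt^2/2\ge c(1\wedge\sigma^2)(r\wedge\bar\sigma^2rs_3)$. □

Three more lemmas show that Theorem 1 cannot be improved. They treat, in turn, one linear combination of the responses, one row of $\Theta^*$, and the row space of $\Theta^*$. Write

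$$a(b)=1\vee|b|\sqrt\ell .$$

**Lemma 3.** *Let $(x,v)$ be a centred Gaussian pair with $\mathbb Ex^2=1$, unknown variance $\mathbb Ev^2\le1/2$ and unknown covariance $b=\mathbb Exv$. Given $(x,v)$, let $z\sim K(\cdot\mid x)$. For $\pi\in\{{\rm odd},{\rm even}\}$ and $0<\tau<1$, there is a randomized statistic $\hat F_\pi(\tau)$ of $2N$ independent copies of $(z,v)$ with the following property. If $0<s\le1/6$ and $\theta:=16\tau^2a(b)^2/s\le1$, then*

$$\mathbb E\big(\hat F_\pi(\tau)-\Phi_\pi(\tau b)\big)^2\le\frac{C\theta}N\Big(\Phi_\pi(s)+\frac1n\Big).$$

**Proof.** Let $\omega=\mathbb Ev^2$. Let $\hat\omega$ be the average of $v^2$ over the first $N$ copies, truncated at $1/2$, so that $\mathbb E(\hat\omega-\omega)^2\le1/N$. For each remaining copy, form $g$ by adding independent $N(0,1-\hat\omega)$ noise to $v$. Define $\hat F_\pi(\tau)$ as the average over these copies of

$$T(z,g)=\sum_{k\ge1,\ k\text{ of parity }\pi}\tau^k\zeta_k(z)h_k(g).$$

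Given $\hat\omega$, we have $g=bx+\sqrt w\,\xi$, where $\xi\sim N(0,1)$ is independent of $(x,z)$ and

$$w=1-b^2+\omega-\hat\omega\in[1/2,3/2].$$

Write $\mathbb E_w$ for expectation under this law. At $w_0=1-b^2$ the variable $g$ is standard, and $\mathbb E_{w_0}T=\Phi_\pi(\tau b)$.

We next bound the second moment for any $w\in[1/2,3/2]$. Put $\gamma=1/(16a(b)^2)$ and $\Psi(z)=\sum s^k\zeta_k(z)^2$, summing over the same $k$ as in $T$. Since $\tau^2=s\theta\gamma$, the Cauchy–Schwarz inequality and (5) give

$$T^2\le\Psi\sum_{k\ge1}(\theta\gamma)^kh_k(g)^2\le2\theta\,\Psi\exp(\gamma g^2)\le2\theta\,\Psi\exp\Big(\frac{x^2}{8\ell}+\frac{3\xi^2}{16}\Big).$$

We have $\mathbb E\Psi=\Phi_\pi(s)$. By Jensen's inequality and (6), $(\mathbb E\Psi^2)^{1/2}\le\sum_{k\ge1}(3s)^k\le1$. Splitting at $x^2=16\ell$ and using $\ell\ge2$, we find

$$\mathbb E\Big[\Psi\exp\frac{x^2}{8\ell}\Big]\le C\Phi_\pi(s)+\Big(\mathbb E\big[\exp(x^2/8)\mathbf 1\{x^2>16\ell\}\big]\Big)^{1/2}\le C\Phi_\pi(s)+C\exp(-\ell).$$

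Thus $\mathbb E_wT^2\le V_0:=C\theta(\Phi_\pi(s)+1/n)$.

The Hellinger distance between the laws of $(x,z,g)$ under $w$ and $w_0$ equals that between $N(0,w)$ and $N(0,w_0)$, which is at most $C|w-w_0|$. The general inequality

$$|\mathbb E_PT-\mathbb E_QT|^2\le2H^2(P,Q)\,(\mathbb E_PT^2+\mathbb E_QT^2)$$

then bounds the squared conditional bias by $CV_0(\hat\omega-\omega)^2$. The conditional variance is at most $V_0/N$. Averaging over $\hat\omega$ completes the proof. □

**Lemma 4.** *Suppose that $n\ge48r$ and $s_1,s_2<1/6$. Let $(x,v)\in\mathbb R\times\mathbb R^r$ be centred Gaussian, with $\mathbb Ex^2=1$ and unknown $\operatorname{Cov}(v)\preceq I_r/2$, and put $u=\mathbb E[xv]$. Given $(x,v)$, let $z\sim K(\cdot\mid x)$. There is an estimator based on $\lfloor n/2\rfloor$ independent copies of $(z,v)$ such that*

$$\mathbb E\|\hat u-u\|^2\le C(s_1+s_2)\big(1+\ell\|u\|^2\big).$$

**Proof.** Here $\Phi(s_1)=r/n$, $\Phi_{\rm odd}(s_2)=1/n$ and $\|u\|\le1$. Form $6r$ groups of size $2\lfloor n/(48r)\rfloor$, and reserve one further group of size $2\lfloor n/8\rfloor$.

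*Step 1: the magnitude of a projection.* Fix a unit vector $e$, and put $b=e^\top u$ and $a=a(b)$. For each integer $m\ge0$ with $2^m\le2\sqrt\ell$, let $\tau_m=2^{-m}\sqrt{s_1}/4$. Apply Lemma 3 to $(z,e^\top v)$ in each of the $6r$ groups, and let $F_{\pi,m}$ be a median of the resulting values $\hat F_\pi(\tau_m)$. Then $|F_{{\rm odd},m}|+|F_{{\rm even},m}|$ estimates $\Phi(\tau_m|b|)$. Choose $\hat b_m\in[0,1]$ so that $\Phi(\tau_m\hat b_m)$ is closest to this estimate, and set

$$\hat b(e)=\max_m\Big\{\Big(\hat b_m\wedge\frac{2^m}{\sqrt\ell}\Big)-4\sqrt{s_1}\,2^m\Big\}. \tag{9}$$

Let $\rho\ge2$, and consider a level with $2^m\ge a$. Put $\alpha_m=1\vee\rho a2^{-m}$. Lemma 3, with $s=s_1$ and $\theta=a^24^{-m}$, bounds the mean squared error in each group by $Ca^24^{-m}(r/n)^2$. Since $\alpha_m^2\ge\rho a2^{-m}$, a group errs by more than $\alpha_mr/(2n)$ with probability at most $Ca2^{-m}/\rho$.

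A median can err by this much only if at least $3r$ groups do, which has probability at most $(4Ca2^{-m}/\rho)^{3r}$. Sum over both parities and over these levels. With probability at least $1-(C/\rho)^{3r}$,

$$|\Phi(\tau_m\hat b_m)-\Phi(\tau_m|b|)|\le\alpha_m\Phi(s_1)\qquad\text{whenever }2^m\ge a .$$

On this event, the two parts of (3) imply

$$\big|\hat b_m-|b|\big|\le\alpha_ms_1/\tau_m=4\sqrt{s_1}\,(2^m\vee\rho a)\qquad\text{whenever }2^m\ge a .$$

Every term of (9) with $2^m\ge a$ is then at most $|b|+4\rho a\sqrt{s_1}$. Every term with $2^m<a$ is at most $2^m/\sqrt\ell<|b|$. The smallest level with $2^m\ge a$ satisfies $2^m<2a$ and $2^m/\sqrt\ell\ge|b|$, so its term is at least $|b|-8\rho a\sqrt{s_1}$. We conclude that

$$\mathbb P\Big(\big|\hat b(e)-|e^\top u|\big|>8\rho\,a(\|u\|)\sqrt{s_1}\Big)\le(C/\rho)^{3r}. \tag{10}$$

*Step 2: the vector up to sign.* Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^r$ points. For every $u'\in\mathbb R^r$,

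$$\max_{e\in\mathcal N}\big||e^\top u'|-|e^\top u|\big|\ge\tfrac15\min_\pm\|u'\pm u\|. \tag{11}$$

Indeed, the quantity maximized on the left equals $\min_\pm|e^\top(u'\pm u)|$. Some unit vector makes an angle of at most $45^\circ$ with both lines spanned by $u'\pm u$. Its nearest net point proves (11), because $2^{-1/2}-1/2>1/5$.

Let $\tilde u$ minimize $\max_{e\in\mathcal N}\big||e^\top u'|-\hat b(e)\big|$ over $\|u'\|\le1$, and put $\delta=\min_\pm\|\tilde u\pm u\|$. By (11), $\delta$ is at most ten times the largest error of $\hat b$ on $\mathcal N$. A union bound in (10) gives

$$\mathbb P\big(\delta>80\rho\,a(\|u\|)\sqrt{s_1}\big)\le(C/\rho)^3.$$

Integrating this tail, we obtain

$$\mathbb E\delta^2\le Cs_1(1+\ell\|u\|^2). \tag{12}$$

*Step 3: the sign.* If $\tilde u=0$, set $\hat u=0$. Otherwise let $e=\tilde u/\|\tilde u\|$ and $\tau=\sqrt{s_2}/(4a(2\|\tilde u\|))$. Compute $\hat F_{\rm odd}(\tau)$ from $(z,e^\top v)$ in the reserved group. Set $\hat u=\tilde u$ if this statistic is nonnegative, and $\hat u=-\tilde u$ otherwise.

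Condition on $\tilde u$. If $\delta\ge\|u\|/2$, then $\|\hat u-u\|\le5\delta$. If $\delta<\|u\|/2$, then $\|u\|\le2\|\tilde u\|\le3\|u\|$, and $b=e^\top u$ satisfies $|b|\ge\|u\|/2$. In this case the loss is $\delta^2$ if the chosen sign is that of $b$, and it is at most $7\|u\|^2$ otherwise.

Lemma 3 applies with $s=s_2$ and gives mean squared error at most $C/n^2$. If $\tau|b|\ge s_2$, then $|\Phi_{\rm odd}(\tau b)|\ge\tau|b|/(ns_2)$ by (3). By Chebyshev's inequality, the wrong sign has probability at most

$$\frac{Cs_2^2}{\tau^2b^2}\le\frac{Cs_2(1+\ell\|u\|^2)}{\|u\|^2}.$$

This bound holds trivially if $\tau|b|<s_2$. Together with (12), it proves the lemma. □

**Lemma 5.** *Assume (A), and let $D=d_1\vee d_2$. From $N=\lceil n/2\rceil$ observations one can construct $V\in\mathbb R^{d_2\times r}$ with orthonormal columns such that, for all $\Theta^*\in\mathbb B$,*

$$\mathbb E\|\Theta^*(I-VV^\top)\|_F^2\le C\bar\sigma^2r\Big(\frac D{n\lambda_1^2}\wedge\sqrt{\frac{d_2}n}\Big).$$

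**Proof.** We may assume $d_2>r$. The matrix $E=\Theta^*(I-VV^\top)$ has rank at most $r$, so it suffices to bound $\mathbb E\|E\|_{\rm op}^2$. In this proof $X,Y,Z,\epsilon$ have $N$ rows.

Suppose that the minimum equals $\sqrt{d_2/n}$. Let $V$ consist of the leading $r$ eigenvectors of $\hat\Sigma=Y^\top Y/N-\sigma^2I$, and put $\Delta=\|\hat\Sigma-\Theta^{*\top}\Theta^*\|_{\rm op}$. By Weyl's inequality, the $(r+1)$-th eigenvalue of $\hat\Sigma$ is at most $\Delta$. Hence $\|E\|_{\rm op}^2\le1\wedge2\Delta$, and (7) gives the claim.

In the other case, $1\ge\lambda_1^2\ge\sqrt{D/n}$. Let $\tilde X_{ij}=\zeta_1(Z_{ij})$, and let $V$ consist of the leading $r$ right singular vectors of $\hat\Gamma=\tilde X^\top Y/(N\lambda_1^2)$. Weyl's inequality gives $\|E\|_{\rm op}\le2\|\hat\Gamma-\Theta^*\|_{\rm op}$.

The entries of $\tilde X$ are independent and centred with variance $\lambda_1^2$. They are sub-Gaussian with parameter one by Jensen's inequality. So (7) gives $\mathbb E\|\tilde X\|_{\rm op}^2\le Cn\lambda_1^2$. Let $\tilde X'$ be any submatrix of columns of $\tilde X$, and let $G$ be a standard Gaussian matrix with at most $D$ columns that is independent of $\tilde X'$. Projecting $G$ on the column space of $\tilde X'$, which has dimension at most $D$, gives

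$$\mathbb E\|\tilde X'^\top G\|_{\rm op}^2\le CDn\lambda_1^2. \tag{13}$$

Write $\tilde X^\top X-N\lambda_1^2I=\Lambda+O$, where $\Lambda$ is diagonal and $O$ has zero diagonal. Then

$$N\lambda_1^2(\hat\Gamma-\Theta^*)=\tilde X^\top\epsilon+O\Theta^*+\Lambda\Theta^* .$$

By (13), the first term has expected squared operator norm at most $C\sigma^2Dn\lambda_1^2$.

For the second term, let $\Pi$ be diagonal with independent Bernoulli$(1/2)$ entries, so that $O=4\,\mathbb E_\Pi[\Pi\tilde X^\top X(I-\Pi)]$. For fixed $\Pi$, the matrices $\tilde X\Pi$ and $X(I-\Pi)$ are independent. Jensen's inequality and (13) give $\mathbb E\|O\|_{\rm op}^2\le CDn\lambda_1^2$.

For the third term, splitting at $x^2=16\ell$ gives $\mathbb E[\zeta_1^2x^2]\le16\ell\lambda_1^2+C/n\le C\ell\lambda_1^2$. Therefore, by (A),

$$\mathbb E\|\Lambda\Theta^*\|_F^2\le rN\,\mathbb E[\zeta_1^2x^2]\le Cd_1n\lambda_1^2 .$$

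Altogether, $\mathbb E\|\hat\Gamma-\Theta^*\|_{\rm op}^2\le C\bar\sigma^2D/(n\lambda_1^2)$. □

**Theorem 2.** *Assume (A). For every mechanism, every $\sigma>0$ and $\mathbb S\in\{\mathbb V,\mathbb B\}$, we have $\mathcal M(\mathbb S)\le C\mathcal R(\mathbb S)$. In particular, for $\sigma\ge1$,*

$$\mathcal M(\mathbb V)\asymp r\wedge\sigma^2d_1(s_1+s_2),\qquad \mathcal M(\mathbb B)\asymp r\wedge\sigma^2\big[d_1(s_1+s_2)+rs_3\big].$$

**Proof.** The zero estimator has risk at most $r$. If $n<48r$ or $s_1\vee s_2\ge1/6$, then $s_1+s_2\ge1/144$ by (4), and this estimator suffices. We may therefore assume the conditions of Lemma 4.

For $\mathbb V$, let $V$ consist of the first $r$ coordinate vectors. For $\mathbb B$, construct $V$ by Lemma 5 from the first $\lceil n/2\rceil$ observations. On the remaining observations, put $v_i=V^\top Y_{i\cdot}/(2\bar\sigma)$.

Given $V$, for each $j$ the pairs $(Z_{ij},v_i)$ satisfy the assumptions of Lemma 4, with $u_j=V^\top\Theta^*_{j\cdot}/(2\bar\sigma)$. Set $\hat\Theta_{j\cdot}=2\bar\sigma V\hat u_j$. Since $\sum_j\|u_j\|^2\le r$,

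$$\mathbb E\|\hat\Theta-\Theta^*\|_F^2\le C\bar\sigma^2(s_1+s_2)(d_1+r\ell)+\mathbb E\|\Theta^*(I-VV^\top)\|_F^2 .$$

By (A), $d_1+r\ell\le2d_1$. The last term vanishes on $\mathbb V$. On $\mathbb B$, Lemma 5 bounds it by $C\bar\sigma^2rs_3$ if $d_2\ge d_1$. If $d_2<d_1$, it is at most $C\bar\sigma^2d_1s_1$, because (4) gives

$$r\Big(\frac{d_1}{n\lambda_1^2}\wedge\sqrt{\frac{d_1}n}\Big)\le d_1\Big(\frac r{n\lambda_1^2}\wedge\sqrt{\frac rn}\Big)\le3d_1s_1 .$$

The final assertion follows from Theorem 1. □

We now evaluate the rate. The results are stated for $\mathbb V$. The rate for $\mathbb B$ is obtained by adding $r\wedge\sigma^2rs_3$.

**Corollary 1.** *Assume (A) and $\sigma\ge1$. Let $\nu>0$ and $\kappa=1+\nu^2$.*

*(i) If $\mathbb E[z\mid x]=x$ and $\mathbb E(z-x)^2=\nu^2$, then $\mathcal M(\mathbb V)\le C(r\wedge\sigma^2\kappa rd_1/n)$. Additive $N(0,\nu^2)$ error attains this order.*

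*(ii) Let $z=Ux$, where $U$ is independent of $x$ and either is $N(1,\nu^2)$ or takes the values $\pm\sqrt\kappa$ with mean one. Then*

$$\mathcal M(\mathbb V)\asymp\min\Big\{r,\ \frac{\sigma^2\kappa rd_1}n,\ \sigma^2d_1\Big(\sqrt{\frac rn}+\frac\kappa n\Big)\Big\}, \tag{14}$$

*and a polynomial-time estimator attains this rate.*

**Proof.** (i) We have $\lambda_1^2\ge(\mathbb Exz)^2/\mathbb Ez^2=1/\kappa$, so $s_1\le\kappa r/n$ and $s_2\le\kappa/n$. For additive Gaussian error, $\lambda_k^2=\kappa^{-k}$ and $s_1=1\wedge\kappa r/(n+r)$. Now apply Theorem 2.

(ii) Again $\lambda_1^2\ge1/\kappa$. Since $\mathbb EU^4\le3\kappa^2$,

$$\lambda_2^2\ge\frac{\operatorname{Cov}(h_2(x),z^2)^2}{\operatorname{Var}(z^2)}=\frac{2\kappa^2}{3\mathbb EU^4-\kappa^2}\ge\frac14 .$$

The sign of $z$ is independent of $(U,|x|)$. For odd $k$ it follows that

$$\mathbb E\big[h_k(x)\mid z,|U|\big]=h_k(|x|)\,\operatorname{sign}(z)\,\mathbb E\big[\operatorname{sign}U\mid|U|\big].$$

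The last factor is $\tanh(|U|/\nu^2)$ in the Gaussian case, with second moment at most $1\wedge\kappa/\nu^4\le4/\kappa$. In the two-point case it is $\kappa^{-1/2}$. Thus $\lambda_k^2\le4/\kappa$ for all odd $k$. On $[0,1/2]$ we therefore have $\Phi_{\rm odd}(s)\asymp s/\kappa$ and $\Phi(s)\asymp s/\kappa+s^2$. Hence

$$s_1\asymp\min\{1,\kappa r/n,\sqrt{r/n}\},\qquad s_2\asymp1\wedge\kappa/n,$$

and (14) follows from Theorem 2.

For the last claim, the zero estimator attains the first entry of (14), and it suffices if $n<2r$. Otherwise fix a row. Let $v\sim N(0,I_r)$ be the first $r$ responses divided by $\sqrt{1+\sigma^2}$, and let $u=\mathbb E[xv]$. The average $\bar u$ of $zv$ over half of the sample has mean $u$ and covariance at most $C\kappa I_r/n$. After rescaling and summing over rows, this gives the second entry.

For the third entry we use a spectral statistic of the kind used in phase retrieval [22]. Let $\hat S$ be the average of $\mathbf 1\{|z|>\sqrt\kappa\}(vv^\top-I_r)$ over the other half. Its mean is $\beta uu^\top$, where

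$$\beta=\mathbb E[2A\varphi(A)],\qquad A=\sqrt\kappa/|U|,$$

and $\varphi$ is the standard normal density. The Paley–Zygmund and Markov inequalities give $\mathbb P(1/4\le A\le2)\ge1/8$, so $\beta\ge c$. The vector $\mathbf 1\{|z|>\sqrt\kappa\}v$ is symmetric and sub-Gaussian with parameter one, so (7) gives $\mathbb E\|\hat S-\beta uu^\top\|_{\rm op}\le C\sqrt{r/n}$.

A leading unit eigenvector $e$ of $\hat S$ satisfies $\beta(\|u\|^2-(e^\top u)^2)\le2\|\hat S-\beta uu^\top\|_{\rm op}$. Since $e$ is independent of $\bar u$,

$$\mathbb E\|ee^\top\bar u-u\|^2\le C\big(\sqrt{r/n}+\kappa/n\big).$$

Rescaling and summing over rows finishes the proof. □

**Corollary 2.** *Assume (A) and $\sigma\ge1$. Fix a mechanism with $\lambda_k\ne0$ for some odd $k$. Let $k_1$ be the least $k\ge1$ with $\lambda_k\neq0$, and let $k_2$ be the least such odd $k$. Then, up to constants depending only on the mechanism, $\mathcal M(\mathbb V)$ equals*

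$$r\wedge\sigma^2d_1\big[(r/n)^{1/k_1}+n^{-1/k_2}\big].$$

*Every pair with $k_2$ odd, and with $k_1$ either equal to $k_2$ or even and smaller, arises from a binary mechanism.*

**Proof.** On $[0,1/2]$ we have $\lambda_{k_1}^2s^{k_1}\le\Phi(s)\le2s^{k_1}$, and likewise for $\Phi_{\rm odd}$ and $k_2$. Theorem 2 gives the rate.

The polynomials $h_0,\dots,h_{k_2}$ are linearly independent on $[-1,1]$. So there is a function $f$ supported there, with $|f|\le1$, such that among $0\le k\le k_2$ the coefficient $\mathbb E[f(x)h_k(x)]$ is nonzero exactly for $k\in\{k_1,k_2\}$. Let $z\in\{-1,1\}$ satisfy $\mathbb E[z\mid x]=f(x)$. Then $\zeta_k(z)=z\,\mathbb E[f(x)h_k(x)]$ for $k\ge1$, as required. □

**Remark 1.** (i) The lower bound stated in [11, Theorem 1] has order $r\max\{d_1,d_2\}/n$ on $\mathbb V$. Matrices in $\mathbb V$ vanish outside their first $r$ columns, and Corollary 1(i) shows that $\max\{d_1,d_2\}$ must be replaced by $d_1$ and the bound truncated at $r$. The order $r\wedge r\max\{d_1,d_2\}/n$ is correct on $\mathbb B$, under (A), for fixed $\sigma$ and $\nu$.

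(ii) Our bounds say exactly when measurement error is free. Let $\sigma$ be fixed, let (A) hold, and let $n/d_1\to\infty$. By (4) and $s_1+s_2\le2r/(n\lambda_1^2)$, the risk on $\mathbb V$ has the clean order $rd_1/n$ if and only if $\lambda_1^2=\operatorname{Var}(\mathbb E[x\mid z])$ stays bounded away from zero.

(iii) For $\sigma=1$, the rate (14) is the minimum of $r$ and the following quantity.

| Sample size | Rate |
|---|---|
| $n\le\kappa^2/r$ | $\kappa d_1/n$ |
| $\kappa^2/r\le n\le\kappa^2r$ | $d_1\sqrt{r/n}$ |
| $n\ge\kappa^2r$ | $\kappa rd_1/n$ |

The first line does not involve the rank, and the second does not involve the error variance. The usual unbiased surrogate $Z^\top Y/n$ has risk at least $\kappa rd_1/n$, so it can lose a factor of order $r$. For example, if $\kappa=d_1$ and $n=d_1^2$, the minimax risk has order $r$ under additive Gaussian error and $\sqrt r$ under multiplicative Gaussian error.

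(iv) The logarithm in (A) cannot be removed from a statement that is uniform in the mechanism. Take $r=d_2=\sigma=1$ and $z=\mathbf 1\{x>t\}$, where $\mathbb P(x>t)=1/(4n)$. Couple the parameters $\pm(1,0,\dots,0)^\top$ by negating the first column of $X$. The two data sets coincide with probability at least $1/2$, so $\mathcal M(\mathbb V)\ge1/4$. On the other hand, $\lambda_1^2\ge t^2/(4n)$, so $\mathcal R(\mathbb V)\le8d_1/t^2$. This tends to zero if $d_1=o(\log n)$.

## 4. Conclusion

For isotropic Gaussian covariates, response noise bounded away from zero and $r(2+\log n)\le d_1$, we determined the minimax rate of multi-response regression under every known entrywise error mechanism. The mechanism enters only through the series $\Phi$. In particular, this answers the question of Li and Wu [11] on multiplicative errors when those errors are independent across entries.

Several problems remain. Our bounds differ by the factor $\sigma^2$ when $\sigma<1$, so they do not determine the rate as $\sigma\to0$. The general estimator searches a net of size exponential in $r$, and the computational lower bounds of [13] suggest that no efficient substitute exists for some mechanisms with $k_1>2$. Correlated covariates, errors that are dependent across entries, and unknown mechanisms are not covered.
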